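# The Check Loss under Strong Mixing: Lower Bounds in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2025) studies factor-augmented sparse quantile regression under strong mixing at rate $\exp(-Cl^a)$, with fewer than $T^a$ predictors. This paper shows that an exponent $a<1$ limits what can be learned about quantile forecasts, even with sub-Gaussian regressors, a smooth error density and polynomially many predictors.

First, for $a<1/3$, the uniform bound on the check loss stated in that paper fails on neighborhoods of fixed radius. Second, with observed factors, the best forecast based on $s$ predictors can be selected with regret $O(\sqrt{s\log T/T})$ if $s\log T\le cT^a$. If $CT^a\le s\le p/2$, every procedure confined to $s$ predictors has worst-case regret of order at least $s^{-3/2}$. This is a polynomial jump when $a<1/4$. Third, we determine the worst-case error of a backtest on $n$ observations, over all previously fitted linear forecasts in a bounded set, with $p=n^b$ predictors and $b>a$. Its exact order is $\sqrt{\log p/n^a}$ for the violation rate and, when $a<1/2$, $\log p/n^a$ for the check loss.

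The examples rest on a $\rho$-mixing sequence of binary vectors in which $n$ consecutive terms span only $O(n^a)$ dimensions modulo two.

**Keywords:** Quantile regression, strong mixing, lower bounds, subset selection, backtesting

**JEL Classification:** C22, C52, C53, C55

## 1 Introduction

Quantile forecasts are estimated, selected and evaluated with the check loss. Each step replaces an expected loss by a sample average at a coefficient vector that depends on the data. For independent observations, symmetrization and contraction justify this replacement (Belloni and Chernozhukov, 2011). Under $\beta$-mixing, coupling reduces the problem to the independent case. Under strong mixing, neither tool is directly available.

Wang (2025) develops a quantile regression with dense factors and sparse idiosyncratic effects under the strong mixing condition $\alpha(l)\le\exp(-C_\alpha l^{r_\alpha})$. We write $a=r_\alpha$. Lemma 6 of that paper states the usual $\sqrt{s\log T/T}$ bound for the check loss, and its Assumption A.6 requires $p\asymp T^{r_p}$ with $r_p<a$. This restriction looks like an artifact of the proof, because Bernstein inequalities control sample means in much higher dimension (Merlevède, Peligrad, and Rio, 2011). One might therefore expect the theory for independent data to hold in every polynomial dimension.

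This paper shows that it does not. The kink of the check loss makes it sensitive to the *parity* of a group of binary predictors. There are exponentially many groups, and we construct a process in which some of their parities track the error throughout the sample while the joint mixing coefficients remain small.

Three results follow. The bound in Wang's Lemma 6 can fail under A.6. For $a<1/4$, the size $T^a$ marks, up to a logarithm, the point where subset selection loses its usual guarantee. Finally, out-of-sample evaluation can be polynomially slower than $n^{-1/2}$, at a rate that we determine up to constants.

### 1.1 Related Literature

Three lines of work are relevant.

The first concerns high-dimensional regression. Wei *et al.* (2025) study factor-augmented quantile regression for independent data, and Wong, Li, and Tewari (2020) study the Lasso under $\beta$-mixing. Like Wang (2025), they provide upper bounds.

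The second concerns empirical processes under dependence. Deb and Mukherjee (2024) obtain maximal inequalities under $\beta$-mixing, alone or combined with $\rho$-mixing. Hill (2025) gives symmetrization inequalities for high-dimensional means. Dehling (1983) shows that coupling can fail under strong mixing in Hilbert space, and Han and Wu (2019) show that $\beta$-mixing coefficients can deteriorate with the dimension. We quantify the resulting cost for a convex Lipschitz loss of a linear predictor.

The third supplies our tools.

- The process adapts the stack model of Mattson *et al.* (1970) to a vector space. Brown (2000) studies related move-to-front chains on flags.
- The correlation between parities and halfspaces is used by Kalai *et al.* (2008).
- Lemma 1 uses the leftover hash argument of Impagliazzo, Levin, and Luby (1989), and Lemma 3 uses standard additive secret sharing.
- Lemma 2 follows the polynomial approximation methods of Diakonikolas *et al.* (2010) and Kane, Nelson, and Woodruff (2010).
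- The estimator in Theorem 2 is a median of means on the Cantor-type blocks of Merlevède *et al.* (2011). See Lovas and Tukora (2026) for medians of means under strong mixing.

### 1.2 Notation

The field with two elements is $\mathbb F_2$. For $u\in\{-1,1\}^p$ and $S\subseteq[p]$, let $\chi_S(u)=\prod_{j\in S}u_j$, and let $\mathbf 1_S$ be the indicator vector of $S$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_\tau=\Phi^{-1}(\tau)$. Constants $c,C>0$ may change between occurrences and never depend on $(T,n,p,s)$.

### 1.3 Outline

Section 2 describes the model and the construction. Section 3 gives the results, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Methodology

### 2.1 The Model

Following Wang (2025), let
$$
X_t=\mathbf Bf_t+u_t,\qquad Y_t=\nu_t'\phi_0+\varepsilon_t,\qquad \mathbb P(\varepsilon_t\le0\mid\nu_t)=\tau ,
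$$
where $\nu_t=(1,u_t',f_t')'\in\mathbb R^{1+p+r}$ and $\phi_0=(\mu_0,\theta_0',\gamma_0')'$. The number of factors $r$, the level $\tau\in(0,1)$ and the exponent $a\in(0,1)$ are fixed.

**C.1 (Design).** *The sequence $(\varepsilon_t,f_t,u_t)$ is strictly stationary. The vectors $f_t$ and $u_t$ are centered and uncorrelated, and $\mathbb E\nu_t\nu_t'\succeq C_0^{-1}I$. Moreover, $\|\phi_0\|_2\le C_0$ and $\|v'\nu_t\|_{L_j}\le C_0\sqrt j$ for all unit vectors $v$ and $j\ge1$.*

**C.2 (Dependence).** *The strong mixing coefficients of $(\varepsilon_t,f_t,u_t)$ satisfy $\alpha(l)\le\exp(-C_\alpha l^a)$.*

**C.3 (Smoothness).** *The density of $\varepsilon_t$ given $\nu_t$ is continuously differentiable and is at least $C_0^{-1}$ at zero. The density and its derivative are bounded by $C_0$.*

Let $\mathcal P$ be the class of these laws. The upper bounds hold for all $(C_0,C_\alpha)$. The lower bounds hold when $C_0$ is large enough and $C_\alpha$ is small enough, depending only on $(a,\tau,r)$.

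Every example below has $\mathbb E\nu_t\nu_t'=I$ and permits any loading matrix. For suitable $\mathbf B$, it therefore satisfies Wang's A.1–A.5 and A.7–A.9, with sub-Gaussianity understood direction by direction as in C.1.

We study violations and the check loss $\rho_\tau(x)=x(\tau-\mathbf 1\{x\le0\})$ together. Put
$$
g_0(e,z)=\mathbf 1\{e\le z\},\qquad g_1(e,z)=\rho_\tau(e-z)-\rho_\tau(e).
$$
For an interval of dates $I$ and $m\in\{0,1\}$, define
$$
\Delta_m(I,\delta)=\sum_{t\in I}\big\{g_m(\varepsilon_t,\nu_t'\delta)-\mathbb Eg_m(\varepsilon_t,\nu_t'\delta)\big\}.
$$
The expectation is computed at fixed $\delta$, before any random argument is substituted.

### 2.2 The Construction

Fix a horizon $n$ and a dimension $N$. Set $k=\lceil n^a\rceil$, $\gamma=1/a-1$ and $j_0=1+6\gamma$. Let $J_t\in[k+1]$ be i.i.d. with
$$
\mathbb P(J_t>j)=(1+j/j_0)^{-\gamma},\qquad 0\le j\le k .
$$
Define a Markov chain $Z_t\in\mathbb F_2^{k\times N}$ by the following steps, with all draws independent.

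**Step 1.** Append a uniformly distributed row to the bottom of $Z_{t-1}$.

**Step 2.** Multiply on the left by a uniformly distributed unit lower triangular matrix $U_t$.

**Step 3.** Move row $J_t$ to the top and delete the bottom row.

These steps preserve the uniform distribution. Take the stationary chain with this marginal, and let $x_t$ be the top row of $Z_t$.

For the *benchmark model*, take $N=p+1$ and set
$$
u_{tj}=(-1)^{x_{tj}}\quad(j\le p),\qquad \sigma_t=(-1)^{x_{t,p+1}} .
$$
Let $f_t$ be i.i.d. $N(0,I_r)$, independent of everything else. For an integer $\kappa$, put $\omega=\pi\sqrt\kappa$. Given the chain, draw $e_t$ independently with density
$$
\varphi(e)\{1+\sigma_t\sin(\omega e)\}, \tag{1}
$$
and set $\varepsilon_t=e_t-z_\tau$. At any single date, $u_t$ has independent symmetric signs and $\varepsilon_t$ is Gaussian and independent of $\nu_t$.

## 3 Theory

### 3.1 Properties of the Construction

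Let $\varrho(l)$ be the maximal correlation between $(x_t)_{t\le0}$ and $(x_t)_{t\ge l}$.

**Proposition 1.** *For every $n$ and $N$, the following hold.*

*(i) $\varrho(l)\le C\exp(-cl^a)$ for all $l\ge1$, with constants depending only on $a$.*

*(ii) Let $I$ be an interval. Given $(U_t,J_t)_{t\in I}$, the $N$ coordinate paths of $(x_t)_{t\in I}$ are independent and uniform on a common subspace of $\mathbb F_2^I$. Its dimension is at most*
$$
R_I:=k+\#\{t\in I:J_t=k+1\}.
$$
*If $|I|\le Ln$ with $L\ge1$, then $\mathbb E2^{R_I}\le\exp(CLn^a)$.*

Since $\alpha(l)\le1/4$ always holds, part (i) gives C.2 for the benchmark model. The same is true of any process obtained from $x_t$ and i.i.d. noise date by date. Part (ii) says that the path of a parity $\chi_S(u_t)$ over $n$ dates carries only $O(n^a)$ bits of information about $S$.

### 3.2 Main Results

**Theorem 1 (In-sample deviations).** *Let $m\in\{0,1\}$ and $a(m+1)<1$. Suppose $s\to\infty$ and $s\le p\wedge cT^a$. There are a law in $\mathcal P$ with $\|\theta_0\|_0=s$ and a deterministic set $\mathcal D$ such that*
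$$
\sup_{\delta\in\mathcal D}\frac1T|\Delta_m([1,T],\delta)|\ \ge\ c\,\frac{s^{1/a-(m+1)/2}}{T}
$$
*with probability at least $1/2-o(1)$. The vectors in $\mathcal D$ have a common norm in $[1/2,1]$ and vanish outside the intercept and the support of $\theta_0$.*

The set $\mathcal D$ lies in Wang's restricted cone and is unaffected by factor rotations. Wang's Lemma 6 would thus bound the left side, for $m=1$, by $C\sqrt{s\log T/T}$. Take strong factors, $s\asymp T^{r_s}$ and $p\asymp T^{r_p}$, where
$$
\frac{a}{2-3a}<r_s<r_p<a .
$$
Such exponents exist whenever $a<1/3$. Then A.6 holds, but the lemma fails by a power of $T$. The symmetrization argument suggested after that lemma therefore cannot establish it. Wang's Theorem 1 applies the lemma at a shrinking radius, and our example does not contradict that theorem.

We next ask what any procedure can achieve. Define
$$
\Theta_s=\{\phi:\|\theta\|_0\le s,\ \|\phi\|_2\le C_0\},\qquad Q(\phi)=\mathbb E\{\rho_\tau(Y_t-\nu_t'\phi)-\rho_\tau(Y_t)\}.
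$$
A *selector* maps $(Y_t,f_t,u_t)_{t=1}^T$ to some $\widehat\phi\in\Theta_s$. Its *regret* is $Q(\widehat\phi)-\inf_{\Theta_s}Q$. The true coefficient need not belong to $\Theta_s$.

**Theorem 2 (Subset selection).** *Let $2s\le p\le T^b$ for a fixed $b$.*

*(i) If $s\log T\le cT^a$, some selector has regret at most $C\sqrt{s\log T/T}$ with probability tending to one, uniformly over $\mathcal P$. If the bound in C.2 also holds for the $\beta$-mixing coefficients, $s\log T=o(T)$ suffices.*

*(ii) If $s\ge CT^a$, then for every selector there is a law in $\mathcal P$, with $\|\theta_0\|_0=2s$, under which the regret is at least $cs^{-3/2}$ with probability tending to one.*

Wang's condition $r_p<a$ places every $s$ in case (i). If $a<1/4$ and $r_p>a$, the choice $s\asymp T^a$ forces regret of order at least $T^{-3a/2}$. Under $\beta$-mixing, the same problem has regret at most $T^{-(1-a)/2+o(1)}$. For $a=0.1$, these rates are $T^{-0.15}$ and $T^{-0.45}$. Hence, for this guarantee, the exponent $a$ in A.6 cannot be increased, even when the factors are observed.

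Finally, consider a forecast $\nu_t'(\phi_0+\widehat\delta)$ fitted on data up to date $0$. We discard $n$ dates and evaluate the forecast on the next $n$. Define
$$
\mathcal E_m(n)=\sup\ \mathbb E\Big|\frac1n\Delta_m\big([n+1,2n],\widehat\delta\big)\Big| ,
$$
where the supremum runs over $\mathcal P$ and all such rules with $\|\widehat\delta\|_2\le1$. This is the worst-case error of the backtest as an estimate of the forecast's stationary violation rate ($m=0$) or excess check loss ($m=1$).

**Theorem 3 (Out-of-sample evaluation).** *Let $p=\lfloor n^b\rfloor$ with $b>a$. As $n\to\infty$,*
$$
\mathcal E_0(n)\asymp\sqrt{\frac{\log p}{n^a}}\quad(a<1),\qquad\qquad \mathcal E_1(n)\asymp\frac{\log p}{n^a}\quad(a<1/2).
$$
*For $a\ge1/2$, $\mathcal E_1(n)=O(n^{-1/2}\log^2n)$.*

Under $\beta$-mixing at the same rate, Lemma B.1 gives an error of $O_{\mathbb P}(n^{-1/2})$ for every rule. Under strong mixing, the effective sample size of a violation backtest can fall to $n^a/\log p$. The rule attaining the lower bound is built for that purpose. The theorem thus concerns guarantees that hold regardless of how the forecast was fitted.

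The argument for Theorems 1 and 3 is as follows. Say that $S$ *fits* $I$ if $\chi_S(u_t)=\sigma_t$ for every $t\in I$. By Proposition 1(ii), a family of $\exp(Cn^a)$ sets is likely to contain one that fits $n$ dates. An equally weighted forecast on that set takes values on a lattice that is in phase with the oscillation in (1). This shifts its average loss (Lemma 1). The set can also be disclosed in advance without violating C.2 (Lemma 3). Conversely, mixing controls all conditional moments of degree up to $cl^a/\log p$, which rules out any larger out-of-sample effect (Lemma 2).

*Proof of Theorem 1.* Let $\theta_0=\mathbf 1_{[s]}/\sqrt s$ and $\kappa=\lfloor s/2\rfloor$. Let $\mathcal S$ consist of the $\kappa$-subsets of $[s]$, and put $\mathcal D=\{\delta_S:S\in\mathcal S\}$, with $\delta_S$ as in Appendix A.2. Use the benchmark model with $n=\lfloor(c_1s)^{1/a}\rfloor$. For small $c_1$, we have $n\le T/2$ and Lemma 1 applies. It yields $\widehat S$, depending only on dates $1,\dots,n$ and independent noise, such that
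$$
|\Delta_m([1,n],\delta_{\widehat S})|\ge3y,\qquad y:=c\,ns^{-(m+1)/2},
$$
with probability tending to one.

Since $a(m+1)<1$, we have $y/\sqrt n\to\infty$. Summing over the values of $\widehat S$ and using Chebyshev's inequality gives
$$
\mathbb P\big(|\Delta_m([T+1,T+n],\delta_{\widehat S})|>y\big)\le Cn/y^2+2^s\exp\{-C_\alpha(T/2)^a\}\to0 .
$$
For every $\delta$,
$$
\Delta_m([1,T],\delta)-\Delta_m([n+1,T+n],\delta)=\Delta_m([1,n],\delta)-\Delta_m([T+1,T+n],\delta).
$$
Thus, with probability tending to one, one of the two terms on the left has absolute value at least $y$ for some $\delta\in\mathcal D$. These two events have equal probability by stationarity. Substituting the value of $n$ completes the proof. $\square$

## 4 Conclusion

Strong mixing with exponent $a<1$ can impose a polynomial cost on the selection and evaluation of quantile forecasts in polynomial dimension. Theorem 3 determines this cost for backtesting. Theorem 2 locates its onset for subset selection when $a<1/4$.

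We do not claim that the exponents in Theorems 1 and 2(ii) are optimal. Their exact values remain open, as does the regret of procedures that may use more than $s$ predictors.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* (ii) Given the coefficients $(U_t,J_t)$, every coordinate path is the same linear function of $R_I$ independent uniform bits. These bits come from the state preceding $I$ and from the appended rows that are retained. Different coordinates use independent bits. Since $\mathbb P(J_t=k+1)\asymp n^{a-1}$,
$$
\mathbb E2^{R_I}\le2^k\exp\{|I|\,\mathbb P(J_t=k+1)\}\le\exp(CLn^a).
$$

(i) **Step 1: Representation by subspaces.** Introduce a symbol for each row of $Z_0$ and for each appended row retained after date $0$, numbered in order of arrival. Let $E$ be their formal span over $\mathbb F_2$. Let $M:E\to\mathbb F_2^N$ be the linear map sending each symbol to its row. Then $M$ is uniform and independent of the coefficients.

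Each row of $Z_t$ is the image of a formal combination of symbols. Let $F_j^t\subset E$ be the span of the first $j$ such combinations. Set $F_0^t=\{0\}$, and let $F_{k+1}^t$ be spanned by $F_k^t$ and the next unused symbol. Then $\dim F_j^t=j$ and $x_t=M\xi_t$. Given the history and $J_t=J$, the vector $\xi_t$ is uniform on $F_J^{t-1}\setminus F_{J-1}^{t-1}$. For $1\le j\le k$,
$$
F_j^t=F_{j-1}^{t-1}+\langle\xi_t\rangle\quad(j\le J),\qquad F_j^t=F_j^{t-1}\quad(j\ge J). \tag{2}
$$
Write $F_j=F_j^0$.

**Step 2: Reduction of the future.** Let $\eta_1,\dots,\eta_k$ be the first $k$ terms of $\xi_l,\xi_{l+1},\dots$ that enlarge the span of their predecessors in this sequence. Call them *imports*. Put $G_i=\langle\eta_1,\dots,\eta_i\rangle$ and $y=(M\eta_i)_{i\le k}$.

By (2), after $i<k$ imports we have $F_i^t=G_i$. The next import therefore occurs at the first date with $J_t>i$. The intervening steps leave every $F_j^t$ with $j\ge i$ unchanged. Expressed in the basis $\eta_1,\dots,\eta_i$, their law does not depend on the imports. The waiting time is also independent of the value of $J_t$ at which it ends.

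It follows that $(x_t)_{t\ge l}$ is a function of $y$ and of variables independent of $y$ and the past. By the Markov property, it suffices to bound $\mathbb E\psi_1(Z_0)\psi_2(y)$ for centered functions of unit variance.

The joint law of $(Z_0,y)$ is unchanged if either argument is multiplied by a unit lower triangular matrix. For $Z_0$, this follows from the multiplication by $U_1$. For $y$, note that $\eta_{i+1}$ is uniform on a union of cosets of $G_i$, and that only its coset affects the subspaces of dimension greater than $i$. Thus, given $G_1,\dots,G_k$, the imports are independent and uniform on $G_i\setminus G_{i-1}$. By averaging, we may assume that both $\psi_1$ and $\psi_2$ are invariant under these multiplications.

**Step 3: A Fourier bound.** Condition on the coefficients. Each of $Z_0$ and $y$ is still uniform. For $v=(v_1,\dots,v_N)\in E^N$, the functions $M\mapsto(-1)^{\sum_j(Mv_j)_j}$ are orthonormal. Expanding both functions in this system shows that the conditional covariance equals
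$$
\sum_{0\ne v\in(F_k\cap G_k)^N}\widehat\psi_1(v)\widehat\psi_2(v).
$$
Group the terms by the least $i$ for which $v\in(F_i\cap G_i)^N$, and put $d_i=i-\dim(F_i\cap G_i)$. In group $i$, some component of $v$ lies outside $F_{i-1}$ or outside $G_{i-1}$.

The coefficients $\widehat\psi_1$ are invariant under automorphisms of $F_k$ that preserve every $F_j$. A uniformly chosen such automorphism sends a vector of $F_i\setminus F_{i-1}$ into $G_i$ with probability at most $2^{1-d_i}$. Hence the terms of the first kind satisfy $\sum\widehat\psi_1(v)^2\le2^{1-d_i}$. The same argument applies to $\widehat\psi_2$ for the second kind. By Cauchy–Schwarz,
$$
\varrho(l)\le3\sum_{i=1}^k\mathbb E\big[2^{-d_i/2}\,\mathbf 1\{F_i\cap G_i\ne\{0\}\}\big]. \tag{3}
$$

**Step 4: Large subspaces.** Consider import $j$, where $i/2<j\le i$. Its index $J$ has the law of $J_t$ given $J_t\ge j$. Therefore $J>2i\wedge k$ with conditional probability at least $4^{-\gamma}$.

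On that event, $\eta_j$ either contains a new symbol or is uniform on at least $2^{2i}$ vectors. Since $|F_i+G_{j-1}|\le2^{2i-1}$, it lies outside $F_i+G_{j-1}$ with probability at least $1/2$. Thus $d_i=\dim(F_i+G_i)-i$ stochastically dominates a binomial variable with $\lceil i/2\rceil$ trials and success probability $4^{-\gamma}/2$. Consequently,
$$
\mathbb E2^{-d_i/2}\le e^{-ci}. \tag{4}
$$

**Step 5: Small subspaces.** Fix $0\ne v\in F_k$. Let $h_t$ be the least $j\le k$ with $v\in F_j^t$, or $\infty$ if there is none. The value $\infty$ is absorbing. By (2), the transitions from $h\le k$ are as follows.

- If $J_t<h$, the value is unchanged.
- If $J_t>h$, it increases by at least one.
- If $J_t=h$, then $v+\xi_t$ is uniform on $F_{h-1}^{t-1}$, so $\mathbb P(h_t\le j)=2^{j-h}$ for $1\le j\le h$.

The choice of $j_0$ gives $\mathbb P(J_t=h)\le\mathbb P(J_t>h)/5$. Hence
$$
\mathbb E[2^{(h-h_t)/2}\mid h_{t-1}=h]\le1-(1-2^{-1/2})\mathbb P(J_t>h)+2^{-1/2}\mathbb P(J_t=h)\le1-\tfrac17\mathbb P(J_t>h).
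$$
In particular, $2^{-h_t/2}$ is a supermartingale. Splitting according to whether $h_t$ exceeds $l^a$ by date $l-1$, we obtain
$$
\mathbb E2^{-h_{l-1}/2}\le2^{-l^a/2}+\big\{1-\tfrac17(1+l^a/j_0)^{-\gamma}\big\}^{l-1}\le Ce^{-cl^a},
$$
because $1-a\gamma=a$.

Condition on the history through $l-1$. By symmetry, the $2^{h-1}$ vectors in $F_h^{l-1}\setminus F_{h-1}^{l-1}$ are equally likely to belong to $G_i$. Thus $v\in G_i$ has conditional probability at most $2^{i+1-h_{l-1}}$, and it is impossible if $h_{l-1}=\infty$. A union bound over $v\in F_i$ gives
$$
\mathbb P(F_i\cap G_i\ne\{0\})\le C4^ie^{-cl^a}. \tag{5}
$$
In (3), use (5) for $i\le c'l^a$ and (4) otherwise, with $c'$ small. This proves (i). $\square$

### A.2 Auxiliary Lemmas

For $|S|=\kappa\ge6$ and $\omega=\pi\sqrt\kappa$, define
$$
\delta_S=\big(\mu_\kappa,\ \mathbf 1_S'/(2\sqrt\kappa),\ 0'\big)' ,
$$
where $\mu_\kappa\in[0,2/\sqrt\kappa)$ satisfies $\omega(z_\tau+\mu_\kappa+\sqrt\kappa/2)\equiv\pi/4\pmod{2\pi}$.

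**Lemma 1 (A fitting parity).** *Fix $L\ge1$ and suppose $a(m+1)<1$. Let $\kappa\to\infty$ with $\kappa=O(n^a)$. Let $\mathcal S$ be a family of $\kappa$-subsets of $[p]$ with $\log|\mathcal S|\ge CLn^a$, where $C$ is large enough. Let $I'\subseteq I$ be intervals with $|I'|=n$ and $|I|\le Ln$.*

*In the benchmark model, draw $\widehat S$ uniformly from the members of $\mathcal S$ that fit $I$, choosing an arbitrary member if none fits. With probability tending to one, $\widehat S$ fits $I$ and*
$$
|\Delta_m(I',\delta_{\widehat S})|\ge cn\kappa^{-(m+1)/2}.
$$

*Proof.* Define a *planted model* by drawing $S$ uniformly from $\mathcal S$, independently of $u$, and setting $\sigma_t=\chi_S(u_t)$ in (1).

Condition on the coefficients. By Proposition 1(ii), the parity paths of distinct sets are pairwise independent and uniform on a space with at most $2^{R_I}$ elements. Their empirical distribution therefore has expected $\chi^2$-divergence at most $2^{R_I}/|\mathcal S|$ from the uniform distribution. Given $u$, these two distributions are the planted and benchmark laws of $(\sigma_t)_{t\in I}$. The two models on $I$ are thus within total variation distance
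$$
(\mathbb E2^{R_I}/|\mathcal S|)^{1/2}=o(1).
$$
In the planted model, $S$ is conditionally uniform among the fitting sets. It therefore suffices to prove the claim in that model, with $\widehat S=S$ fixed.

Put $z=z_\tau+\nu_t'\delta_S$. If $j$ coordinates of $u_t$ in $S$ equal $-1$, then $\omega z\equiv\pi/4-\pi j$. Hence
$$
\chi_S(u_t)\sin(\omega e)=\sin\{\omega(e-z)+\pi/4\}.
$$
Integration by parts gives
$$
\int_{-\infty}^z\varphi(e)\sin\{\omega(e-z)+\pi/4\}\,de=-\frac{\varphi(z)}{\sqrt2\,\omega}+O(\omega^{-2}),
$$
$$
\int\rho_\tau(e-z)\varphi(e)\sin\{\omega(e-z)+\pi/4\}\,de=-\frac{\varphi(z)}{\sqrt2\,\omega^2}+O\{(1+|z|)\omega^{-3}\}.
$$
The marginal law of $\varepsilon_t$ is the same in both models, and $\mathbb E\varphi(z)\ge c$. So the planted and benchmark means of $g_m(\varepsilon_t,\nu_t'\delta_S)$ differ by at least $c\kappa^{-(m+1)/2}$.

By Proposition 1(i) and Lemma B.1, the average over $I'$ is within $O_{\mathbb P}(n^{-1/2})$ of its planted mean. This error is negligible because $a(m+1)<1$. $\square$

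Let $\mathbb E_t$ denote conditional expectation given the process through date $t$.

**Lemma 2 (Decoupling).** *Suppose C.1–C.3 hold and $C\log p\le l^a\le p$, where $C$ is large enough. Then*
$$
\Big\|\sup_{\|\delta\|_2\le1}\big|(\mathbb E_{t-l}-\mathbb E)g_m(\varepsilon_t,\nu_t'\delta)\big|\Big\|_{L_2}\le C\Big(\frac{\log p}{l^a}\Big)^{(m+1)/2}.
$$

*Proof.* **Step 1: Smoothing.** Let $K$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. Its Fourier transform is supported on $[-1,1]$. For $\lambda\ge1$, put $K_\lambda(x)=\lambda K(\lambda x)$. Let $G(x)=\mathbf 1\{x\le0\}$ if $m=0$, and $G=\rho_\tau$ if $m=1$. The symmetry and tails of $K$ give
$$
|G*K_\lambda-G|(x)\le C\lambda^{-m}W(\lambda x),\qquad W(x):=(1+|x|)^{-2}.
$$
Since $W\le C\,W*K$, the functions
$$
H^\pm(e,z)=(G*K_\lambda)(e-z)-m\rho_\tau(e)\pm C\lambda^{-m}(W*K)(\lambda(e-z))
$$
satisfy $H^-\le g_m\le H^+$. The density bound in C.3 gives $\mathbb E(H^+-H^-)(\varepsilon_t,\nu_t'\delta)\le C\lambda^{-m-1}$. Moreover, $|H^\pm(e,0)|\le C$. Bernstein's inequality for band-limited functions gives $|\partial_z^jH^\pm|\le C\lambda^j$ for $j\ge1$.

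**Step 2: Polynomial bounds.** Let $D$ be the least even integer exceeding $C_1\lambda^2$. Expand $H^\pm$ in $z$ through degree $D-1$, and add $\pm C(\lambda z)^D/D!$. This produces polynomials $P^\pm$ in $z$ with $P^-\le g_m\le P^+$. The coefficient of $z^j$ is a function of $e$ bounded by $C\lambda^j/j!$. For large $C_1$, C.1 gives
$$
\mathbb E(P^+-P^-)(\varepsilon_t,\nu_t'\delta)\le C\lambda^{-m-1}+C(C\lambda/\sqrt D)^D\le C\lambda^{-m-1}.
$$

**Step 3: Mixing.** Expand $(\nu_t'\delta)^j$ into $(1+p+r)^j$ monomials in $\nu_t$. Each has a coefficient of absolute value at most one. Apply Lemma B.1(ii) to each monomial multiplied by its function of $\varepsilon_t$. The norm in the statement is then at most
$$
C\lambda^{-m-1}+\alpha(l)^{1/4}(C\lambda p)^D .
$$
Take $\lambda^2=c\,l^a/\log p$, with $c$ small. The second term is at most $\exp(-C_\alpha l^a/8)\le C\lambda^{-2}$, which proves the claim. $\square$

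The next lemma lets a forecaster learn a fitting set in advance. Let $w=C_2n$, where $C_2\ge4$ is an integer large enough that $w\,\mathbb P(J_t=k+1)\ge2k$. Let $\mathcal S$ be a family of $\kappa$-subsets of $[p]$. Modify the benchmark model as follows.

1. Mark dates independently with probability $1/w$. Call a marked date $t$ *isolated* if there is no mark in $[t-w,t-1]$.
2. At an isolated date $t$, draw a message $S_t$ uniformly from the members of $\mathcal S$ that fit $[t-w,t+w]$. If none fits, or if $t$ is not isolated, set $S_t=\emptyset$.
3. For every $t$, split $\mathbf 1_{S_t}\in\mathbb F_2^p$ into $w+1$ shares, uniformly subject to their sum. Place one share at each date in $[t-w,t]$. Any proper subset of the shares is uniform and independent of the message.
4. The mark and shares placed at a given date have a fixed finite distribution, independent of $x$. Partition $(0,\infty)$ into intervals whose half-normal probabilities equal those of this distribution. Draw $|e_t|$ from the half-normal law restricted to the corresponding interval.
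5. Give $e_t$ a positive sign with probability $\{1+\sigma_t\sin(\omega|e_t|)\}/2$.

The resulting process is stationary and has the same law as the benchmark at each single date. The value of $|e_t|$ reveals the mark and shares placed at $t$.

**Lemma 3 (Messages preserve mixing).** *If $\log|\mathcal S|\ge Cn^a$, where $C$ is large enough, the modified process satisfies C.2.*

*Proof.* Let $A$ and $B$ be events determined by dates at most $0$ and at least $l\ge2$, respectively. A message $S_t$ with $1\le t<l+w$ has a share in the gap $[1,l-1]$, so its other shares are independent noise. Thus $A$ and $B$ are conditionally independent given $x$. Furthermore, $\mathbb P(B\mid x)$ depends only on $(x_t)_{t\ge l}$, and $\mathbb P(A\mid x)$ depends only on $(x_t)_{t\le w}$. If $l>2w$, the covariance of the two events is at most $\varrho(l-w)\le Ce^{-cl^a}$.

Suppose $l\le2w$. By Proposition 1(i), it suffices to approximate $\mathbb P(A\mid x)$ in $L_1$, within $Ce^{-cn^a}$, by a bounded function of $(x_t)_{t\le0}$.

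Condition on the past marks. There is at most one isolated date $t^*\in(-w,0]$, and only $S_{t^*}$ can make $A$ depend on future $x$. Suppose this date exists, and condition also on the past noise other than that used to draw $S_{t^*}$. Let $\mathcal S_0$ and $\mathcal S_1$ be the families fitting $[t^*-w,0]$ and $[t^*-w,t^*+w]$. Let $N_1$ count the dates in $[1,t^*+w]$ with $J_t=k+1$.

Outside an event of probability $Ce^{-cn^a}$, two properties hold.

- The rows of $Z_0$ lie in the span of $x_{-w},\dots,x_0$. Indeed, $k$ dates with $J_t=k+1$ suffice to complete $k$ imports, and Chernoff's bound applies.
- The number $\zeta:=|\mathcal S_0|2^{-N_1}$ is at least $e^{n^a}$. Here Proposition 1(ii) and Markov's inequality give $R_{[t^*-w,t^*+w]}\le C'n^a$. Given the coefficients, the events that distinct sets fit are pairwise independent, so Chebyshev's inequality makes $|\mathcal S_0|$ at least half its conditional mean.

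Condition further on the chain through date $0$ and on all coefficients, assuming both properties. A member of $\mathcal S_0$ belongs to $\mathcal S_1$ exactly when it satisfies its parity equation on $N_1$ new uniform rows. These events are pairwise independent, each with probability $2^{-N_1}$.

Let $\mathcal A\subseteq\mathcal S_0$ contain the messages for which $A$ occurs. Then
$$
\left|\frac{|\mathcal A\cap\mathcal S_1|}{|\mathcal S_1|}-\frac{|\mathcal A|}{|\mathcal S_0|}\right|\le\left|\frac{|\mathcal S_1|}{\zeta}-1\right|+\frac{\big||\mathcal A\cap\mathcal S_1|-2^{-N_1}|\mathcal A|\big|}{\zeta}.
$$
If $\mathcal S_1$ is empty, the bound holds for any value of the first ratio in $[0,1]$. The right side has expectation at most $2\zeta^{-1/2}$. Averaging $|\mathcal A|/|\mathcal S_0|$ over the past marks and noise, with $0/0=0$, gives the required approximation. Since $\alpha(l)\le1/4$, C.2 follows after reducing $C_\alpha$. $\square$

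### A.3 Proof of Theorem 2

*Proof.* (i) Take a $T^{-1}$-net $\mathcal N\subseteq\Theta_s$ with $\log|\mathcal N|\le Cs\log T$. Let $K\asymp s\log T$ be a power of two with $K\ge6\log|\mathcal N|$, and put $\ell=\lfloor T/(2K)\rfloor$.

Arrange $K$ blocks of length $\ell$ as the leaves of a binary tree. Separate sibling groups at depth $i\ge1$ by $\lfloor T2^{-i-1}i^{-2}\rfloor$ dates. The gaps total at most $T/2$, so the arrangement fits in the sample. Estimate $Q(\phi)$ by the median of its block averages, and minimize this estimate over $\mathcal N$.

Fix $\phi$, and call a block *bad* if its error exceeds $C_3\ell^{-1/2}$. By Lemma B.1, a block is bad with probability at most $1/100$ when $C_3$ is large. Let $\Lambda_i\ge1$ be the largest value of $\mathbb E\exp(\#\text{bad blocks})$ among groups at depth $i$. Lemma B.1(i) gives
$$
\Lambda_{i-1}\le\Lambda_i^2+4\exp\big\{2K2^{-i}-C_\alpha(T2^{-i-1}i^{-2})^a\big\}.
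$$
Since $a<1$, the sequence $2^{i(1-a)}i^{-2a}$ is bounded away from zero. If $K\le cT^a$, the exponent is therefore at most $-8K2^{-i}\le-8$. Thus $\log\Lambda_{i-1}\le2\log\Lambda_i+0.002$, and $\log\Lambda_0\le0.02K$.

The probability that at least half the blocks are bad for some net point is at most $|\mathcal N|e^{-0.48K}=o(1)$. Since $Q$ is Lipschitz, the regret bound follows.

Under $\beta$-mixing, separate consecutive blocks by $\ell$ dates and apply Lemma B.1(iii). The expected fraction of blocks differing from their independent copies is at most $\beta(\ell)=o(1)$. Among the copies, at most $K/4$ are bad at every net point, except with probability $|\mathcal N|e^{-0.23K}=o(1)$. The same conclusion follows.

(ii) **Step 1: The models.** Use the chain with $n=T$ and $N=p$, and set $u_{tj}=(-1)^{x_{tj}}$. Take independent standard Gaussian factors, $\theta_0=\mathbf 1_{[2s]}/\sqrt s$, $\mu_0=0$ and $\gamma_0=0$. Put
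$$
q(z)=\int\rho_\tau(e-z)\varphi(e)\,de,\qquad q^*=\min_\mu\mathbb Eq\Big(\mu-s^{-1/2}\sum_{j\le s}u_{tj}\Big).
$$
The minimizer $\mu^*$ is bounded because $c|z|\le q(z)\le1+|z|$. Set $z^*=\mu^*-\sqrt s$, $\omega=\pi\sqrt s/2$, and
$$
H(e)=\omega^{-2}\varphi(e)^2\big[\sin\{\omega(e-z^*)\}-\sin\{\omega(z_\tau-z^*)\}\big].
$$
For an $s$-subset $V\subset[2s]$, draw $e_t$ independently given $(u,f)$, with distribution function $\Phi(e)+\chi_V(u_t)H(e)$. Set $\varepsilon_t=e_t-z_\tau$.

We have $H(z_\tau)=0$, $|H'|\le C\varphi/\omega$ and $|H''|\le C$. For large $s$, this defines a law $P_V\in\mathcal P$. With $z=z_\tau+\nu_t'(\phi-\phi_0)$, its expected check loss is
$$
L_V(\phi)=\mathbb Eq(z)+\mathbb E\chi_V(u_t)\Psi(z),\qquad \Psi(z):=\int(\mathbf 1\{e<z\}-\tau)H(e)\,de .
$$

**Step 2: Omitting $V$ reduces the loss.** Consider the vector in $\Theta_s$ that omits $V$, retains the other true slopes, and has intercept $\mu^*-z_\tau$. For this vector, $z=\mu^*-s^{-1/2}\sum_{j\in V}u_{tj}$ and $\cos\{\omega(z-z^*)\}=\chi_V(u_t)$. Integration by parts gives
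$$
\Psi(z)=-\omega^{-3}\varphi(z)^2\cos\{\omega(z-z^*)\}+\omega^{-2}\Psi_0(z)+O(\omega^{-4}),
$$
where $\Psi_0$ comes from the constant sine term and has bounded second derivative. Differencing in two coordinates of $V$ gives $|\mathbb E\chi_V(u_t)\Psi_0(z)|\le C/s$. Therefore
$$
\inf_{\Theta_s}L_V\le q^*-cs^{-3/2}. \tag{6}
$$

**Step 3: Other choices do not attain this reduction.** For $\phi\in\Theta_s$, let $V(\phi)=\{j\le2s:\theta_j=0\}$. This set has at least $s$ elements. If $V(\phi)\ne V$, there are $j\in V$ and an $s$-subset $V'\subseteq V(\phi)\setminus\{j\}$.

Put $d=\theta_j-\theta_{0j}$. Apply Jensen's inequality conditionally on the coordinates of $u_t$ in $V'\cup\{j\}$. Since $q''=\varphi$ and the parameters are bounded, this gives $\mathbb Eq(z)\ge q^*+cd^2$. Differencing in coordinate $j$ gives $|\mathbb E\chi_V(u_t)\Psi(z)|\le\|H\|_\infty|d|\le C|d|/s$. Hence
$$
L_V(\phi)\ge q^*+cd^2-C|d|/s\ge q^*-Cs^{-2}. \tag{7}
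$$

**Step 4: The set $V$ cannot be recovered.** Given $(u,f)$ and the coefficients, the law of the responses depends on $V$ only through $(\chi_V(u_t))_{t\le T}$. This path takes at most $2^{R_{[1,T]}}$ values as $V$ varies. Among sets with a common path, the conditional probabilities of correct recovery sum to at most one. Thus
$$
\binom{2s}{s}^{-1}\sum_VP_V\{V(\widehat\phi)=V\}\le2^{-s}e^{C'T^a}\to0
$$
when $s\ge CT^a$. Together with (6) and (7), this proves the claim. $\square$

### A.4 Proof of Theorem 3

*Proof.* **Upper bounds.** For $n<t\le2n$, put $D_t=\Delta_m(\{t\},\widehat\delta)$. Applying Lemma B.1(ii) to the entries of $\nu_t\nu_t'$ gives
$$
\mathbb E(\nu_t'\widehat\delta)^2\le C+Cp^2\alpha(n)^{1/4}\le C,
$$
so $\|D_t\|_{L_2}\le C$. For $1\le l\le n$, the vector $\widehat\delta$ is known at date $t-l$. Lemma 2 therefore yields
$$
\|\mathbb E_{t-l}D_t\|_{L_2}\le C(\log p/l^a)^{(m+1)/2}.
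$$
When $l^a<C\log p$, this bound follows directly from $\|D_t\|_{L_2}\le C$.

Let $L$ be the largest power of two not exceeding $n$, and decompose
$$
D_t=(D_t-\mathbb E_{t-1}D_t)+\sum_{l=1,2,4,\dots,L/2}(\mathbb E_{t-l}-\mathbb E_{t-2l})D_t+\mathbb E_{t-L}D_t .
$$
The first terms are martingale differences. The terms at level $l$ are orthogonal when their dates differ by at least $l$. Consequently,
$$
\Big\|\frac1n\sum_tD_t\Big\|_{L_2}\le\frac C{\sqrt n}+C\sum_{l=1,2,4,\dots,L}\sqrt{\frac ln}\Big(\frac{\log p}{l^a}\Big)^{(m+1)/2}.
$$
If $a(m+1)<1$, the right side has the order of its last summand. If $m=1$ and $a\ge1/2$, it is $O(n^{-1/2}\log^2n)$.

**Lower bounds.** Suppose $a(m+1)<1$. Take $\kappa=\lceil C_4n^a/\log p\rceil$, and let $\mathcal S$ contain all $\kappa$-subsets of $[p]$. For large $n$,
$$
\log|\mathcal S|\ge\kappa\log(p/\kappa)\ge C_4(1-a/b)n^a .
$$
Choose $C_4$ large, and use the process of Lemma 3 with $\phi_0=0$. Its law belongs to $\mathcal P$.

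The probability of an isolated date $t^*\in[2n-w,0]$ is
$$
(w-2n+1)\,w^{-1}(1-1/w)^w\ge1/8 .
$$
In that case, the forecaster reads $S_{t^*}$ from past values of $Y$ and sets $\widehat\delta=\delta_{S_{t^*}}$. If there is no such date, or its message is empty, the forecaster sets $\widehat\delta=0$.

The test interval $[n+1,2n]$ lies in $[t^*-w,t^*+w]$ and contains at most $n\le w$ shares of any message. Hence the values $|e_t|$ on that interval are i.i.d. half-normal and independent of $(x,t^*,S_{t^*})$. Given $t^*$, the message and the test observations therefore have the joint law considered in Lemma 1, apart from the convention when no set fits.

The evaluation error is thus at least $c\kappa^{-(m+1)/2}$ with probability at least $1/8-o(1)$. Since $\kappa\asymp n^a/\log p$, both lower bounds follow. $\square$

## B Useful Results

**Lemma B.1.** *Let $\alpha$ be the strong mixing coefficient between $\sigma$-algebras $\mathcal G$ and $\mathcal H$.*

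*(i) If $W_1$ and $W_2$ are measurable with respect to $\mathcal G$ and $\mathcal H$, respectively, then $|\operatorname{Cov}(W_1,W_2)|\le4\alpha\|W_1\|_{L_\infty}\|W_2\|_{L_\infty}$.*

*(ii) If $W$ is $\mathcal H$-measurable, then $\|\mathbb E(W\mid\mathcal G)-\mathbb EW\|_{L_2}\le C\alpha^{1/4}\|W\|_{L_4}$. Under C.2, an average of a fixed function over $\ell$ consecutive dates therefore has variance at most $C\|W\|_{L_4}^2/\ell$, where $W$ is one summand.*

*(iii) Blocks of a stationary $\beta$-mixing sequence that are separated by $\ell$ dates can be coupled with independent copies, so that each block differs from its copy with probability at most $\beta(\ell)$. Likewise, a block can be coupled with a copy independent of the past $\ell$ dates earlier, with the same error probability.*

Part (i) is the classical covariance inequality for bounded variables. Part (ii) follows from Lemma 2.1 of McLeish (1975). Part (iii) follows from the coupling lemma of Berbee (1979), applied block by block.
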